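\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The Probability that a Gaussian Random Matrix with Arbitrary Mean is Positive Definite}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be an $(N\times N)$ matrix from the Gaussian orthogonal, unitary or symplectic ensemble, with Dyson index $\beta$, and let $A$ be any deterministic self-adjoint matrix. We prove that $A+M$ is positive definite with probability $\exp[-\beta J+(\beta/2-1)\Lambda+O(\ln 2N)]$. Here $J$ and $\Lambda$ are explicit in terms of the eigenvalues of $A$ and the solution of two scalar equations. The constant in the error term is absolute, and the logarithmic order is optimal. For $\beta=1,2$ the probability is at most $e^{-\beta J}$ for every $N$. When $A$ is a multiple of the identity, $J$ reduces to the large deviation function of Dean and Majumdar. For matrices $A/\sqrt N$ of bounded norm with a limiting spectral distribution, we also obtain the limiting rate and an equation for the density of states of the conditioned matrix.
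\end{abstract}
\maketitle

\section{Introduction}

Gaussian matrices have served as models of complicated self-adjoint operators since the work of Wigner \cite{mehta}. We consider an $(N\times N)$ self-adjoint matrix $M$ with real, complex or quaternion entries ($\beta=1,2,4$). Its density is proportional to $\exp[-\frac\beta2(M,M)]$, where $(X,X')=\re\Tr XX'$. For large $N$ its eigenvalues fill the interval $[-\sqrt{2N},\sqrt{2N}]$.

If $M$ is the Hessian at a stationary point of a random landscape, the point is a minimum only in the rare event that no eigenvalue is negative. Dean and Majumdar \cite{DM} treated the eigenvalues as a Coulomb gas pushed by a wall and found
\begin{equation}
\ln{\rm Prob}\big[\lambda_{\min}(M)\ge z\sqrt N\big]=-\beta\,\theta(z)N^2+O(N),\qquad \theta(0)=\tfrac14\ln3,
\label{dm}
\end{equation}
with an explicit function $\theta$. They also found the density of states under this constraint. Much has been added since. For fixed $z>-\sqrt2$ there is an expansion to all orders \cite{BEMN,BG,DS}. Recent work treats more general $\beta$-ensembles \cite{WZ}, the left tail of the Tracy--Widom law for all $\beta$ \cite{TWb}, and the elliptic Ginibre ensembles \cite{ell}.

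These results start from a Coulomb gas. However, a landscape with an anisotropic confining potential has a Hessian $A+M$ whose mean $A$ is not a multiple of the identity \cite{BBM}. One then needs
\begin{equation}
P_N(A)={\rm Prob}[A+M\succeq0].
\end{equation}
This is the full distribution function of $M$ for the order on self-adjoint matrices, and Eq.~(\ref{dm}) describes it only on the line $A=-z\sqrt N\,I$. Off this line the eigenvalues of $A+M$ do not form a Coulomb gas.

Large deviations of the extreme eigenvalue at speed $N$ are known for $A$ of rank one \cite{Maida} and, in the outward direction, for $A$ of full rank \cite{McK}. At speed $N^2$, Guionnet and Zeitouni \cite{GZ} proved a large deviation principle for the spectral distribution of $A+M$. Its rate is a variational problem over paths of measures, and its precision is $o(N^2)$. The purpose of this paper is to give $\ln P_N(A)$ in closed form, for every $A$, with an error $O(\ln 2N)$.

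To state the result, for $c\in\mathbb R$ and $\eta>0$ put
\begin{equation}
S(x)=\sqrt{(x-c)^2+\eta^2},\qquad y(x)=\frac{S(x)-x+c}{2},\qquad w(x)=\frac{2y(x)}{\eta}.
\end{equation}
Let $\mu$ be a nonzero finite positive measure with compact support, and let
\begin{equation}
E(\mu)=\sup_{x<\min{\rm supp}\,\mu}\Big[x-\frac12\int\frac{d\mu(a)}{a-x}\Big].
\label{edge}
\end{equation}
For a probability measure this is the lower edge of the free convolution with the semi-circle law \cite{Biane}. We fix $c$ and $\eta$ by
\begin{equation}
2c=\int\frac{d\mu}{S},\qquad \eta^2=\nu+\int\frac{2y}{S}\,d\mu .
\label{sys}
\end{equation}
In the theorems $\nu=0$; positive $\nu$ will be used in the proof. We will show that for $\nu=0$ a solution exists exactly when $E(\mu)<0$, and that it is unique. Define
\begin{align}
J(\mu)&=\int\Big(\frac{y^2}{2}-cy\Big)d\mu+\frac14\iint\ln[1+w(a)w(a')]\,d\mu(a)\,d\mu(a')+\frac{c^2\eta^2}{4}-\frac{\eta^4}{32},\label{J}\\
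p(x)&=y(x)-\frac12\int\frac{w(x)w(a)}{1+w(x)w(a)}\,\frac{d\mu(a)}{S(a)}.\label{p}
\end{align}
For a matrix $A$ with eigenvalues $a_1\le\dots\le a_N$ we take $\mu=\mu_A=\sum_j\delta_{a_j}$, which has mass $N$. We write $S_j=S(a_j)$, $w_j=w(a_j)$, and so on. Let $b_1\le\dots\le b_N$ be the eigenvalues of the matrix with entries $a_j\delta_{jk}-\frac12(S_jS_k)^{-1/2}$, and set
\begin{equation}
\Lambda(A)=\frac12\sum_j\ln(1+w_j^2)-\frac{\eta^2}{4}+2\sum_k\int_{b_k}^{a_k}p(x)\,dx .
\label{Lam}
\end{equation}
When $\nu=0$ and $E(\mu)\ge0$, we define $J$, $p$ and $\Lambda$ to be zero.

\begin{theorem}\label{t1}
There is an absolute constant $C$ such that, for $\beta=1,2,4$, every $N\ge1$ and every self-adjoint $A$,
\begin{equation}
\Big|\ln P_N(A)+\beta J(\mu_A)-\Big(\frac\beta2-1\Big)\Lambda(A)\Big|\le C\ln 2N .
\label{main}
\end{equation}
For $\beta=1,2$ one also has $P_N(A)\le e^{-\beta J(\mu_A)}$.
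\end{theorem}

Nothing is assumed about the norm of $A$, its outliers, or the distance to the transition at $E=0$. The order $\ln N$ cannot be lowered, since $\ln P_N(0)=-\frac12N^2\ln3-\frac1{12}\ln N+O(1)$ for $\beta=2$ \cite{DS}.

We write $\langle\cdot\rangle$ for the average conditioned on $A+M\succeq0$, and $\|\cdot\|$ for the operator norm.

\begin{theorem}\label{t2}
Let $\beta=1,2,4$.

(a) For every $N$ and $A$, $\|\langle M\rangle-p(A)\|\le C\sqrt{\ln 2N}$, where $p$ belongs to $\mu_A$ and $C$ is absolute.

(b) Suppose that $\|A_N\|\le L\sqrt N$ and that the empirical spectral distributions $\mu_N$ of $A_N/\sqrt N$ converge weakly to $\mu$. Then
\begin{equation}
\ln P_N(A_N)=-\beta N^2J(\mu_N)+O_L(N),\qquad J(\mu_N)\to J(\mu).
\label{rate}
\end{equation}
Under the conditioning, the empirical spectral distribution of $(A_N+M)/\sqrt N$ converges weakly in probability to a law $\rho$ on $[0,\infty)$. For all sufficiently negative $x$, its transform $g=\int d\rho(\lambda)/(x-\lambda)$ is the unique solution in $[-1,0]$ of
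\begin{equation}
g=\int\frac{1+p(a)/x}{x-a-g/2}\,d\mu(a),
\label{pastur}
\end{equation}
where $p$ belongs to $\mu$.
\end{theorem}

Our starting point is a system of differential equations for $P_N$, of the kind that Muirhead found for hypergeometric functions of a matrix \cite{Muir}. In physics the large $N$ limit of such a system is solved by a square-root ansatz \cite{BrGr,MS}. This was done for the Kontsevich--Penner model \cite{CM}, and for the model of Langmann, Szabo and Zarembo \cite{LSZ}, to which $P_N(A)$ reduces at $\beta=2$ on writing $A+M=\Phi\Phi^*$. The form of $p$ and $J$ comes from this ansatz, and we claim no novelty for it. What is new, to our knowledge, is the proof that it gives the probability in all three ensembles, the correction $\Lambda$ for general $A$, and the uniform bounds.

The paper is organized as follows. Section II derives the differential equations and the identities satisfied by $J$ and $\Lambda$. Section III proves Theorem \ref{t1} by a maximum principle, and Section IV proves Theorem \ref{t2}. In Section V we recover Eq.~(\ref{dm}) and examine the transition. We conclude in Section VI. Throughout, $C$ denotes absolute constants.

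\section{The Differential Equations and their Approximate Solution}

\subsection{Exact Equations for the Probability}

By invariance we may take $A={\rm diag}(a_1,\dots,a_N)$. Then $F(a)=P_N(A)$ is a smooth, positive and symmetric function on $\mathbb R^N$. For a smooth symmetric function $u$ put
\begin{equation}
{\cal H}_i[u]=\frac1\beta\big[\partial_i^2u+(\partial_iu)^2\big]+a_i\,\partial_iu+\frac12\sum_{j\ne i}\frac{\partial_iu-\partial_ju}{a_i-a_j},\qquad \partial_i=\frac{\partial}{\partial a_i}.
\end{equation}
At $a_i=a_j$ the quotient takes its limiting value $\frac12(\partial_i-\partial_j)^2u$.

\begin{lemma}\label{l1}
${\cal H}_i[\ln F]=0$ for each $i=1,\dots,N$.
\end{lemma}

\pf Let $X=A+M$. At almost every boundary point of the cone $X\succeq0$, the kernel of $X$ is spanned by a single vector $v$ and the normal is $vv^*$. Let $W$ be a smooth vector field on the cone, of polynomial growth together with its derivative, such that $v^*W(X)v=0$ whenever $Xv=0$. The divergence theorem gives
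\begin{equation}
\langle{\rm div}\,W\rangle=\beta\,\langle(M,W)\rangle .
\label{ward}
\end{equation}
Take $W=DX+XD$, where $D$ is the projection on the $i$th coordinate. Its divergence is $2+\beta(N-1)$, so
\[
\langle\beta M_{ii}^2-1\rangle+a_i\langle\beta M_{ii}\rangle+\sum_{j\ne i}\langle\beta|M_{ij}|^2-\beta/2\rangle=0 .
\]
For a unit direction $e$ in matrix space, differentiation of the Gaussian density gives
\begin{equation}
\partial_eP_N/P_N=\beta\langle(M,e)\rangle,\qquad \partial_e^2P_N/P_N=\beta^2\langle(M,e)^2\rangle-\beta .
\label{gauss}
\end{equation}
The entry $(i,j)$ carries $\beta$ orthonormal directions, with $\sum_e(M,e)^2=2|M_{ij}|^2$. For each of them, second order perturbation theory gives $\partial_e^2P_N=(\partial_iF-\partial_jF)/(a_i-a_j)$. Substituting proves the lemma.\done

\subsection{The Parameters $c$ and $\eta$}

We use the coordinate $s$ defined by $x=c+\eta\sinh s$. Thus $S=\eta\cosh s$, $w=e^{-s}$ and $t:=\tanh s=1-2y/S$. Also $y(S-y)=\eta^2/4$, and at fixed $x$
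\begin{equation}
\partial_cy=\frac yS,\qquad \eta\partial_\eta y=\frac{\eta^2}{2S},\qquad \partial_c\ln w=\frac1S,\qquad \eta\partial_\eta\ln w=t .
\label{el1}
\end{equation}
Let $\kappa(s)=1/(1+e^s)$. For two points $x,\tilde x$, the quantity $\kappa=\kappa(s+\tilde s)=w\tilde w/(1+w\tilde w)$ satisfies
\begin{equation}
\frac{S-\tilde S}{x-\tilde x}=1-2\kappa,\qquad
\kappa\Big(\frac1S+\frac1{\tilde S}\Big)=\frac{y+\tilde y}{S\tilde S},\qquad
\kappa\,(t+\tilde t)=\frac{\eta^2-4y\tilde y}{2S\tilde S}.
\label{el2}
\end{equation}

Suppose first that $(c,\eta)$ solves Eq.~(\ref{sys}) for some $\nu\ge0$. Put $\omega=c+{\rm i}\eta$ and
\[
m(x)=1+\frac12\int\frac{d\mu(a)}{S(a)(x-a)},\qquad Y=Sm,\qquad q(x)=-\frac x2-\frac14\int\frac{d\mu(a)}{x-a}.
\]
The first identity in Eq.~(\ref{el2}) and the first equation of (\ref{sys}) give $p=q+Y/2$. The second equation of (\ref{sys}) gives
\begin{equation}
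p(x)=\frac{\nu w}{2\eta}+\frac12\int\frac{(w\tilde w)^2}{1+w\tilde w}\,\frac{d\mu(\tilde x)}{\tilde S}.
\label{ppos}
\end{equation}
From Eqs.~(\ref{p}) and (\ref{ppos}) we read off
\begin{equation}
0<p\le y,\qquad -1\le p'<0,\qquad p(x)=\frac{\nu}{4x}+O(x^{-2})\quad\text{as }x\to+\infty .
\label{pb}
\end{equation}
We claim that
\begin{equation}
p(x)\,[p(x)+x]+\frac12\int\frac{p(x)-p(a)}{x-a}\,d\mu(a)=\frac\nu4 .
\label{ric}
\end{equation}
The left side is analytic near the real axis. It equals $Y^2/4-q^2-\frac12\int p(a)\,d\mu(a)/(x-a)$, which is analytic off the support of $\mu$ and grows at most quadratically. It is therefore a polynomial, and by Eq.~(\ref{pb}) it tends to $\nu/4$ at $+\infty$. This proves the claim.

\begin{lemma}\label{l2}
For $\nu>0$, Eq.~(\ref{sys}) has exactly one solution. For $\nu=0$ it has a solution if and only if $E(\mu)<0$. That solution is unique and is the limit of the solutions as $\nu\downarrow0$. If $E(\mu)\ge0$, then $\eta\to0$ as $\nu\downarrow0$. Every solution has a nonzero Jacobian and, if $\mu$ has mass $n$, satisfies
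\begin{equation}
\nu<\eta^2<\nu+2n,\qquad \int S^{-2}d\mu\le2,\qquad 0<c\le\sqrt{n/2}.
\label{apr}
\end{equation}
\end{lemma}

\pf The second equation of (\ref{sys}) can be written as
\begin{equation}
1=\frac{\nu}{\eta^2}+\int\frac{d\mu(a)}{S(a)\,[S(a)+a-c]} .
\label{sys2}
\end{equation}
The bounds (\ref{apr}) follow from $0<y<S$, from Eq.~(\ref{sys2}), and from the Cauchy--Schwarz inequality respectively.

Let $h_1=2c-\int d\mu/S$ and $h_2=\eta^2-\int 2y\,d\mu/S$. For fixed $\mu$,
\begin{equation}
dh_1=U\,dc+V\,d\eta,\qquad dh_2=\eta\,(U\,d\eta-V\,dc),
\label{jac}
\end{equation}
where $U=2-\int(a-c)S^{-3}d\mu$ and $V=\eta\int S^{-3}d\mu$. Note that $U-{\rm i}V=2m(\omega)$. The Jacobian is $\eta(U^2+V^2)>0$, and on the curve $h_2=\nu$
\begin{equation}
\eta^2U=2\nu+\int(1-t)^2(2+t)\,d\mu>2\nu .
\label{U}
\end{equation}

Let $\nu>0$. For fixed $c$, the right side of Eq.~(\ref{sys2}) decreases strictly from $\infty$ to $0$ as $\eta$ grows. This determines $\eta(c)$. Along this curve $dh_1/dc=U+V^2/U>0$ and $|h_1-2c|\le n/\sqrt\nu$. Hence $h_1$ has exactly one zero.

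By the implicit function theorem, any solution at $\nu=0$ is the limit of these solutions. It is therefore unique. If it exists, Eq.~(\ref{ric}) for $x<a_{\min}=\min{\rm supp}\,\mu$ gives
\[
p(x)\Big[p(x)+x-\frac12\int\frac{d\mu(a)}{a-x}\Big]=\frac12\int\frac{p(a)\,d\mu(a)}{x-a}<0 .
\]
Thus $E(\mu)\le-p(a_{\min})<0$.

If there is no solution at $\nu=0$, then $\eta\to0$ as $\nu\downarrow0$, by Eq.~(\ref{apr}) and compactness. Take a sequence along which $c\to c_0$. Since $\int y\,d\mu/S\to0$, the measure $\mu$ has no mass below $c_0$. The bound $\int S^{-2}d\mu\le2$ excludes an atom at $c_0$ and makes $1/S$ uniformly integrable. So $2c_0=\int d\mu(a)/(a-c_0)$, and $E(\mu)\ge0$.\done

\subsection{Gradients of $J$, $\Lambda$ and $\ln\eta$}

Now let $\mu=\mu_A$. The solution $(c,\eta)$ is real analytic in $(a,\nu)$, and $\partial_i$ will denote the total derivative with respect to $a_i$ at fixed $\nu$. The formula for a rank one perturbation gives
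\begin{equation}
m(x)=\prod_k\frac{x-b_k}{x-a_k},\qquad b_1\le a_1\le b_2\le\dots\le b_N\le a_N,\qquad \sum_k(a_k-b_k)=c .
\label{inter}
\end{equation}
Let $s_k$ and $\sigma_k$ be the $s$-coordinates of $a_k$ and $b_k$. Define
\begin{gather}
\hat J=J+\frac{\nu^2}{8}\ln\eta,\qquad \hat\Lambda=\Lambda-\frac\nu2\ln\eta,\qquad
\psi(x)=-\frac{1}{2\eta S(x)}\im\frac{1}{m(\omega)(x-\omega)},\\
\varphi(x)=\frac{r(s)}{S(x)},\qquad r(s)=-\kappa(2s)+\sum_k\big[\kappa(s+s_k)-\kappa(s+\sigma_k)\big].
\label{r}
\end{gather}

\begin{lemma}\label{l3}
At every solution of Eq.~(\ref{sys}),
\begin{gather}
\partial_i\hat J=-p(a_i)+\frac{\nu}{4S_i},\qquad \partial_i\hat\Lambda=\varphi(a_i),\qquad \partial_i\ln\eta=\psi(a_i),\label{grad}\\
\partial_\nu\hat J=\frac\nu4\ln\eta,\qquad \partial_\nu\hat\Lambda=\frac12\Big[\sum_k(s_k-\sigma_k)-\ln\eta-1\Big],\label{dnu}
\end{gather}
and at fixed $x$
\begin{equation}
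\partial_ip(x)=\frac{\kappa'(s+s_i)}{2S(x)S_i},\qquad \partial_\nu p(x)=\frac1{4S(x)} .
\label{dp}
\end{equation}
\end{lemma}

\pf When the $a_j$ vary too, Eq.~(\ref{jac}) becomes
\[
dh_1+\frac{{\rm i}\,dh_2}{\eta}=2m(\omega)\,d\omega+\sum_j\frac{da_j}{S_j(a_j-\omega)} .
\]
Hence
\begin{equation}
\partial_i\omega=-\frac{1}{2m(\omega)S_i(a_i-\omega)},
\label{dom}
\end{equation}
which gives $\partial_i\ln\eta$.

Next let
\[
\Pi(x)=\frac{y^2}{2}-cy+\frac12\sum_j\ln(1+ww_j)-\frac\nu4(\ln\eta+s).
\]
For the moment treat $c$ and $\eta$ as free variables. Eqs.~(\ref{el1}) and (\ref{el2}) give
\begin{gather}
\partial_cJ=\frac{h_1h_2}{4},\qquad \eta\partial_\eta J=\frac{\eta^2h_1^2-h_2^2}{8},\label{stat}\\
\partial_c\Pi=\frac{\nu-h_2-2yh_1}{4S},\qquad \eta\partial_\eta\Pi=\frac{2y(h_2-\nu)-\eta^2h_1}{4S},\qquad \partial_c\Pi+\Pi'=-p .\nonumber
\end{gather}
At a solution $h_1=0$ and $h_2=\nu$. So $\hat J$ and $\Pi(x)$ are stationary in $(c,\eta)$, and $\Pi'=-p$. Only the explicit dependence on $a$ and $\nu$ remains. This gives the derivatives of $\hat J$, and also
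\begin{equation}
\partial_i\Pi(x)=-\frac{\kappa(s+s_i)}{2S_i},\qquad \partial_\nu\Pi(x)=-\frac{\ln\eta+s}{4}.
\label{dPi}
\end{equation}
Differentiating in $x$ gives Eq.~(\ref{dp}).

The functions $\Pi$ and $p$ continue analytically in $s$ to $s={\rm i}\pi/2$, where $x=\omega$, $w=-{\rm i}$ and $S=0$. We find
\[
\hat\Lambda=2\re\Pi(\omega)+2\sum_k\big[\Pi(b_k)-\Pi(a_k)\big].
\]
This is real analytic in $(a,\nu)$, because $\sum_k\Pi(b_k)$ is the trace of an analytic function of a matrix. We may therefore assume that the $a_j$ are distinct.

Under a variation $\delta$ of $(a,\nu)$, the function $\Pi$ changes according to Eq.~(\ref{dPi}). The motion of the points at which it is evaluated adds $-2T$ to $\delta\hat\Lambda$, where
\[
T=\re[p(\omega)\,\delta\omega]+\sum_kp(b_k)\,\delta b_k-\sum_kp(a_k)\,\delta a_k .
\]
To compute $T$, consider the rational function $q\,\delta Y/Y$. At $\omega$, $\bar\omega$ and the $b_k$ we have $Y=0$, so $q=p$ there. Near $a_k$ we write $q\,\delta Y/Y=p\,\delta Y/Y-\delta Y/2$. The term $\delta Y$ has no residue, since the residue of $Y$ at $a_k$ is always $1/2$. By Eq.~(\ref{inter}), $-T$ is thus the sum of all the finite residues of $q\,\delta Y/Y$.

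At infinity, Eq.~(\ref{pb}) gives $Y^2=4(p-q)^2=x^2+N+\nu+O(1/x)$. So $q\,\delta Y/Y=-\delta\nu/(4x)+O(x^{-2})$, and $T=\delta\nu/4$. Finally, $\re\kappa(s+{\rm i}\pi/2)=\kappa(2s)$, and the derivatives of $\hat\Lambda$ follow.\done

The linearization of Eq.~(\ref{ric}) about $p$ is the operator
\[
{\cal T}\phi(x)=[2p(x)+x]\,\phi(x)+\frac12\sum_j\frac{\phi(x)-\phi(a_j)}{x-a_j}.
\]

\begin{lemma}\label{l4}
${\cal T}(1/S)=1$, \ ${\cal T}\psi=-1/(2S^2)$, \ and \ ${\cal T}\varphi=p'$.
\end{lemma}

\pf Since $p=q+Sm/2$, we have for any smooth $f$
\[
{\cal T}(f/S)=f+\frac12\sum_j\frac{f(x)-f(a_j)}{S_j(x-a_j)}=mf-\frac12\sum_j\frac{f(a_j)}{S_j(x-a_j)} .
\]
The choice $f=1$ gives the first identity. The choice $f=1/(x-\omega)$ gives $m(\omega)/(x-\omega)$, and hence the second.

By Eqs.~(\ref{el2}) and (\ref{inter}), $r-SY'/(2Y)$ is a rational function of $x$ with only real poles. The same then holds for ${\cal T}\varphi-Y'/2$, and so for ${\cal T}\varphi-p'$. This last function is smooth on the real axis and tends to zero at $+\infty$. Hence it vanishes.\done

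\section{The Maximum Principle and the Probability of Positivity}

In Subsections A and B we set $\nu=1$. This removes the transition and makes all our functions smooth on $\mathbb R^N$. We return to $\nu=0$ in Subsection C.

\subsection{Estimate of the Residual}

Put $K=2\eta^2|m(\omega)|=\eta^2\sqrt{U^2+V^2}$ and $\tau_i=\eta/(KS_i)$. By Eq.~(\ref{U}) and the definition of $V$,
\begin{equation}
K\ge2,\qquad K\ge\sum_j(\eta/S_j)^3,\qquad \tau_i\le\tfrac12 .
\label{K}
\end{equation}

\begin{lemma}\label{l5}
For $\nu=1$ we have $|\psi(a_i)|\le\tau_i/S_i$ and
\begin{gather*}
|\psi'(a_i)|+|\partial_i^2\ln\eta|\le C\tau_iS_i^{-2},\\
|\partial_i^2\hat J+p'(a_i)|+\varphi(a_i)^2+|\varphi'(a_i)|+|\partial_i^2\hat\Lambda|\le CS_i^{-2}.
\end{gather*}
\end{lemma}

\pf We use $S_j=|a_j-\omega|\ge\eta$ throughout. The bounds on $\psi$ and $\psi'$ follow from the definition of $\psi$. Eq.~(\ref{dom}) gives $|\partial_i\omega|=\tau_i\eta/S_i\le1/2$. Consequently $|\partial_iS_i|\le2$ and $|\partial_is_i|\le C/S_i$. Moreover, by Eq.~(\ref{K}),
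\[
|\partial_i[m(\omega)]|\le S_i^{-3}+|\partial_i\omega|\sum_jS_j^{-3}\le 2|m(\omega)|/S_i .
\]
The logarithmic derivative of Eq.~(\ref{dom}) now gives $|\partial_i^2\omega|\le C|\partial_i\omega|/S_i$. This bounds $\partial_i^2\ln\eta$. The bound on $\partial_i^2\hat J+p'(a_i)$ follows from Eqs.~(\ref{grad}) and (\ref{dp}).

Let $\chi$ be the indicator function of the union of the disjoint intervals $(\sigma_k,s_k)$. Then
\[
r(s)=-\kappa(2s)+\int\chi(\zeta)\,\kappa'(s+\zeta)\,d\zeta .
\]
So $|r|+|\partial_sr|\le C$, which bounds $\varphi$ and $\varphi'$. Since $\partial_i\hat\Lambda=r(s_i)/S_i$, it remains to show that $|\partial_ir(s)|\le C/S_i$ at fixed $s$.

Put $\xi=c+\eta\sinh\zeta$. The function $m$ maps the upper half-plane to the lower one. On the real axis it is negative exactly on the intervals $(b_k,a_k)$. So $\im\ln m(\xi)$ has boundary value $-\pi\chi(\zeta)$, and a shift of the contour gives
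\[
\int\chi(\zeta)\,\kappa'(s+\zeta)\,d\zeta=-\frac1\pi\im\int_{\mathbb R+{\rm i}\pi/4}\ln m(\xi)\,\kappa'(s+\zeta)\,d\zeta .
\]
The integral of $|\kappa'|$ over the new contour is a finite constant. It therefore suffices to prove $|\partial_i\ln m(\xi)|\le C/S_i$ at fixed $\zeta$ on this contour.

There $h=\im\xi$ satisfies $\eta\le\sqrt2h$ and $|\xi-\omega|\le2\sqrt2h$. It follows that
\[
(h+S_j)/C\le|\xi-a_j|\le CS_jh/\eta,\qquad |\partial_i\xi|\le C|\partial_i\omega|\,h/\eta .
\]
Differentiating $m(\xi)$ term by term, we obtain
\[
|\partial_i[m(\xi)]|\le C\,\frac{|\partial_i\omega|}{\eta}\sum_j\frac{h}{S_j|\xi-a_j|^2}+\frac{C}{S_i^2h}
\le\frac{C}{S_i}\,|\im m(\xi)|+\frac{C}{S_i^2h}.
\]
The hyperbolic distance from $\omega$ to $\xi$ is at most $\ln(Ch/\eta)$. By the Schwarz--Pick lemma, $m$ does not increase this distance. Also $\ln|\cdot|$ is $1$-Lipschitz in the hyperbolic metric. Hence $|m(\xi)|\ge|m(\omega)|\,\eta/(Ch)\ge1/(C\eta h)$. Dividing by $|m(\xi)|$ and using $\eta\le S_i$ gives the required bound.\done

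For real $\gamma$ we take the trial function
\begin{equation}
u_\gamma=-\beta\hat J+\Big(\frac\beta2-1\Big)\hat\Lambda+\gamma\ln\eta .
\end{equation}
By Lemma \ref{l3}, $\partial_iu_\gamma=\beta p(a_i)+\phi(a_i)$, where $\phi=-\beta/(4S)+(\beta/2-1)\varphi+\gamma\psi$. We insert this in ${\cal H}_i$, add and subtract the term $j=i$, and use Eq.~(\ref{ric}). With all functions evaluated at $a_i$,
\[
{\cal H}_i[u_\gamma]=\frac\beta4+{\cal T}\phi+\frac{\phi^2}{\beta}+\frac1\beta\,\partial_i^2u_\gamma-\frac{\beta p'+\phi'}{2}.
\]
Lemma \ref{l4} gives ${\cal T}\phi=-\beta/4+(\beta/2-1)p'-\gamma/(2S^2)$. By Lemma \ref{l5}, $\beta^{-1}\partial_i^2u_\gamma=p'+O((1+|\gamma|\tau_i)S_i^{-2})$. The constants cancel, and so do the terms in $p'$. Thus, with an absolute constant $C_0$,
\begin{equation}
\Big|S_i^2\,{\cal H}_i[u_\gamma]+\frac\gamma2\Big|\le C_0\,(1+\gamma^2\tau_i^2).
\label{res}
\end{equation}

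\subsection{Comparison with the Exact Solution}

We first describe the behavior at infinity for fixed $N$. Let $a_-$ be the vector of the negative parts of the $a_j$. We claim that $\ln F$ and $u_\gamma$ both have the form
\begin{equation}
-\frac\beta2|a_-|^2+O_{N,\gamma}(1+|a_-|).
\label{inf}
\end{equation}
For $\ln F$, the upper bound holds because the independent diagonal entries of $A+M$ must all be nonnegative. The lower bound follows by restricting $M$ to the unit ball around ${\rm diag}(a_-)+I$. For $u_\gamma$, Eq.~(\ref{apr}) bounds $c$, $\eta$ and $1/\eta$, so that $y(x)=\max(-x,0)+O_N(1)$. The claim then follows from Eqs.~(\ref{J}), (\ref{Lam}), (\ref{pb}) and (\ref{inter}).

Next, both functions extend continuously to $(-\infty,+\infty]^N$. At a point with $n$ finite coordinates, their values are those of the same functions in dimension $n$. For $n=0$ we put $F=1$, $c=0$ and $\eta=1$. For $F$ this follows from the Schur complement and dominated convergence, since the limiting $(n\times n)$ block is almost surely invertible.

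For $u_\gamma$, the terms with $a_j\to+\infty$ drop out of Eqs.~(\ref{sys})--(\ref{p}). So $(c,\eta)$ converges, by compactness and uniqueness. The lowest $n$ of the $b_k$ converge to their values in dimension $n$. The other intervals $(b_k,a_k)$ have bounded length and move to $+\infty$, where $p\le y\to0$.

Fix $\gamma=5C_0$. Lemma \ref{l1} gives
\[
{\cal H}_i[\lambda\ln F]=\beta^{-1}\lambda(\lambda-1)(\partial_i\ln F)^2 .
\]
Let $(f_1,f_2)$ be either $(\lambda\ln F,\,u_\gamma)$ with $1<\lambda\le2$, or $(u_{-\gamma},\,\lambda\ln F)$ with $\frac12\le\lambda<1$. By Eq.~(\ref{inf}) and continuity, $f_1-f_2$ attains its maximum on $(-\infty,+\infty]^N$. Let $a\in\mathbb R^n$ be the vector of the finite coordinates of a maximizer. We now work in dimension $n$.

Suppose that $n\ge1$. At $a$ the gradient of $f_1-f_2$ vanishes and its Hessian is nonpositive. Hence ${\cal H}_i[f_1]\le{\cal H}_i[f_2]$ for every $i$, also when some coordinates coincide. This gives ${\cal H}_i[u_\gamma]\ge0$ in the first case and ${\cal H}_i[u_{-\gamma}]\le0$ in the second. Either inequality contradicts Eq.~(\ref{res}) if $\gamma\tau_i\le1$. Therefore
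\[
KS_i/\eta<\gamma\qquad\text{for all }i=1,\dots,n .
\]
In particular $K<\gamma$ and $S_i<\gamma\eta$. Eq.~(\ref{K}) then gives $n\le\gamma^4$, and Eq.~(\ref{apr}) bounds each $|a_i|\le c+S_i$ by an absolute constant.

So the maximizer lies in a fixed compact set of bounded dimension, whatever $N$ and $\lambda$ are. This is trivially true when $n=0$. The maximum is therefore at most an absolute constant. Letting $\lambda\to1$ in the two cases, we obtain on all of $\mathbb R^N$
\begin{equation}
|\ln F-u_0|\le C+\gamma\ln\eta\le C\ln2N .
\label{nu1}
\end{equation}

\subsection{Removal of the Regularization}

Let $0<\nu\le1$. By Eq.~(\ref{apr}), $|\ln\eta|\le C\ln(2N/\nu)$. The sum $\sum_k(s_k-\sigma_k)$ is the integral of $1/S$ over a set of length $c$. Hence
\[
0\le\sum_k(s_k-\sigma_k)\le2\,{\rm arcsinh}\frac{c}{2\eta}\le C\ln(2N/\nu).
\]
Integrating Eq.~(\ref{dnu}) shows that $J$ and $\Lambda$ converge as $\nu\downarrow0$, uniformly in $a$ for fixed $N$. It also shows that their limits differ from $\hat J$ and $\hat\Lambda$ at $\nu=1$ by at most $C\ln2N$. If $E(\mu_A)<0$, Lemma \ref{l2} identifies the limits with the quantities in Theorem \ref{t1}.

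If $E(\mu_A)\ge0$, then $\eta\to0$. Since $\sum_j2w_j^2/(1+w_j^2)\le\eta^2$, all the $w_j$ tend to zero, and so $J\to0$. Also $(a_j-c)/S_j\to1$, so the bound $\sum_jS_j^{-2}\le2$ gives $m(c)\ge-o(1)$. The function $m$ decreases on $(-\infty,a_1)$, with a slope bounded away from zero on $[c-1,c]$. Hence $b_1\ge c-o(1)$. It follows that $p\le y\to0$ uniformly on $[b_1,\infty)$, and $\Lambda\to0$. Together with Eq.~(\ref{nu1}), this proves Eq.~(\ref{main}).

Finally let $\beta\le2$ and $\nu=0$. On the open set where $E<0$, Eqs.~(\ref{ric}), (\ref{grad}) and (\ref{dp}) give the exact relation
\[
{\cal H}_i[-\beta J]=\Big(1-\frac\beta2\Big)p'(a_i)+\frac{\kappa'(2s_i)}{2S_i^2}<0 .
\]
The description at infinity in Subsection B applies for every fixed $\nu>0$. By uniform convergence, $-\beta J$ at $\nu=0$ is also continuous on $(-\infty,+\infty]^N$ and has the form (\ref{inf}). So for $\lambda>1$ the function $\lambda\ln F+\beta J$ attains its maximum.

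At a maximizer with $n\ge1$ and $E<0$ we would have $0\le{\cal H}_i[\lambda\ln F]\le{\cal H}_i[-\beta J]<0$, which is impossible. Hence $J=0$ at the maximizer, and the maximum is nonpositive. Letting $\lambda\downarrow1$ gives $F\le e^{-\beta J}$. This completes the proof of Theorem \ref{t1}.

\section{The Conditioned Matrix and its Density of States}

\subsection{The Conditional Mean}

By Eq.~(\ref{gauss}), $\langle M\rangle$ is the gradient of the spectral function $\beta^{-1}\ln P_N$. It is therefore diagonal, with entries $\beta^{-1}\partial_i\ln F$. Eq.~(\ref{gauss}) also gives $\partial_i^2\ln F\ge-\beta$. On the other hand $\partial_i^2\ln F\le0$, because a convolution of log-concave functions is log-concave \cite{BL}.

At $\nu=1$ we have $S_i\ge1$. Lemma \ref{l5} and Eq.~(\ref{pb}) then give $|\partial_i^2u_0|\le C$ and $\partial_iu_0=\beta p(a_i)+O(1)$. We apply the inequality $\|f'\|_\infty^2\le4\|f\|_\infty\|f''\|_\infty$ to $f=\ln F-u_0$ as a function of $a_i$. With Eq.~(\ref{nu1}) this gives
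\[
|\langle M_{ii}\rangle-p(a_i)|\le C\sqrt{\ln2N}\qquad(\nu=1).
\]
By Eq.~(\ref{dp}), $0<\partial_\nu p\le1/(4\sqrt\nu)$. So $p(a_i)$ changes by at most $1/2$ as $\nu\downarrow0$. If $E\ge0$ its limit is zero, as shown in Section III\,C. This proves Theorem \ref{t2}(a).

\subsection{The Limiting Rate}

From now on $\nu=0$. In passing from $\mu_{A_N}$ to $\mu_N$, the quantities $c$, $\eta$ and $p$ are divided by $\sqrt N$, and $J$ by $N^2$. Let $S_*$ be the maximum of $S$ on the support of the measure. Eq.~(\ref{sys}) gives
\begin{equation}
\int p\,d\mu\le\int y\,d\mu\le\frac{S_*\eta^2}{2},\qquad \int w\,d\mu\le S_*\eta .
\label{small}
\end{equation}
For $\mu_{A_N}$, the numbers $S_*$, $c$ and $\eta$ are $O_L(\sqrt N)$. Since $\frac12\ln(1+w^2)\le w$, Eqs.~(\ref{pb}), (\ref{inter}) and (\ref{small}) give $\Lambda=O_L(N)$. The first part of Eq.~(\ref{rate}) now follows from Theorem \ref{t1}.

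The equations (\ref{sys}) for $\mu_N$ converge, locally in $C^1$, to those for $\mu$. If $E(\mu)<0$, their solutions converge too, because the Jacobian is nonzero and the solutions are unique. Then $J$ converges, and $p$ converges uniformly on $[-L,L]$.

If $E(\mu)\ge0$, then $\eta\to0$ along those $N$ for which a solution exists. Otherwise a limit point would solve the equations for $\mu$. By Eq.~(\ref{small}), both $J(\mu_N)$ and $\int p\,d\mu_N$ are $O_L(\eta^2)$, so they tend to zero. This completes the proof of Eq.~(\ref{rate}).

\subsection{The Density of States}

For $\xi<0$ let $R=(\xi-X)^{-1}$. We apply Eq.~(\ref{ward}) to
\[
W=XRD+DRX=\xi(RD+DR)-2D .
\]
For an orthonormal basis $\{e\}$ of the self-adjoint matrices, $\sum_eeRe=\frac\beta2(\Tr R)I+(1-\frac\beta2)R$. Hence ${\rm div}\,W=\xi[\beta R_{ii}\Tr R+(2-\beta)(R^2)_{ii}]$. Also $(M,W)=2[\xi(\xi-a_i)R_{ii}-\xi-M_{ii}]$. We obtain
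\begin{equation}
\Big\langle\Big(\xi-a_i-\frac12\Tr R\Big)R_{ii}\Big\rangle=1+\frac{\langle M_{ii}\rangle}{\xi}+\Big(\frac1\beta-\frac12\Big)\langle(R^2)_{ii}\rangle .
\label{loop}
\end{equation}

Set $\xi=x\sqrt N$ with $x\le-1$, and $g_N=\Tr R/\sqrt N\in[-1,0]$. Then $\|R\|\le N^{-1/2}$. For our Gaussian measure restricted to a convex set, the Brascamp--Lieb inequality \cite{BL} reads ${\rm Var}f\le\beta^{-1}\langle|\nabla f|^2\rangle$. It gives ${\rm Var}\,g_N\le N^{-2}$.

We may thus replace $\Tr R$ by its mean in Eq.~(\ref{loop}), with an error $O(1/N)$. For sufficiently negative $x$, depending only on $L$, we solve for $\langle R_{ii}\rangle$ and sum over $i$. The results of Subsections A and B give
\[
\langle g_N\rangle=\int\frac{1+p(a)/x}{x-a-\langle g_N\rangle/2}\,d\mu(a)+o(1),
\]
where $p$ now belongs to $\mu$. For such $x$ the right side of Eq.~(\ref{pastur}) is a contraction of $[-1,0]$. So $g_N(x)$ converges in probability to its fixed point $g(x)$. Moreover $xg(x)\to1$ as $x\to-\infty$, so no mass escapes to infinity. A Stieltjes transform is determined by its values on a half-line, and weak convergence follows. This proves Theorem \ref{t2}(b).

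\section{Special Cases and Comparison with Known Results}

$\bullet$ {\em A scalar wall.} For $\mu=\delta_{-z}$ we have $E=-z-\sqrt2$. When $z>-\sqrt2$, the solution of Eq.~(\ref{sys}) is $c=(\sqrt{z^2+6}-z)/6$ and $\eta^2=2-4c^2$. Then
\[
J(\delta_{-z})=\tfrac12z(z+2c)(1-c^2)-\tfrac14\ln(2c^2),
\]
which is the function $\theta(z)$ of \cite{DM}. Eq.~(\ref{pastur}) becomes quadratic. It gives the density $\pi^{-1}[2+2p(-z)/x-(x+z)^2]^{1/2}$ on $(0,4c)$, which is the constrained density of \cite{DM}.

\vskip 0.2cm
$\bullet$ {\em Zero mean.} For $A=0$ one has $w_j=\sqrt2$ and $b_1=-\sqrt{N/6}$, while the other $b_k$ vanish. Theorem \ref{t1} gives
\[
\ln P_N(0)=-\frac{\beta\ln3}{4}N^2+\Big(\frac\beta2-1\Big)N\ln\Big(1+\frac{2}{\sqrt3}\Big)+O(\ln2N).
\]
These are the first two terms of the expansion in \cite{BEMN}. For $\beta=1$ and $N=1,2,3$, the exact probabilities quoted in \cite{DM} leave remainders $-0.035$, $-0.055$ and $-0.069$.

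\vskip 0.2cm
$\bullet$ {\em The transition.} In the setting of Theorem \ref{t2}(b), let $\mu_z$ be $\mu$ translated by $-z$. Then $\theta_\mu(z)=J(\mu_z)$ is the rate for the event $\lambda_{\min}(A_N+M)\ge z\sqrt N$. It vanishes for $z\le E=E(\mu)$. For $z>E$, Eq.~(\ref{stat}), which holds for any measure, and Eq.~(\ref{el2}) give
\[
\theta_\mu'=\int p\,d\mu_z=\int y\,d\mu_z-\frac{c\eta^2}{2}.
\]
The last expression is stationary in $(c,\eta)$ by Eq.~(\ref{sys}). Hence $\theta_\mu''=\eta^2/2$.

Suppose that the supremum in Eq.~(\ref{edge}) is attained at a point $c_*$ below the support, and let $m_3=\int(a-c_*)^{-3}d\mu$. We apply the implicit function theorem to Eq.~(\ref{sys2}) and the first equation of (\ref{sys}), in the variables $(c+z,\eta^2)$ near $(c_*,0)$. It gives $\eta^2=4(z-E)/m_3+O((z-E)^2)$. Therefore
\[
\theta_\mu(z)=\frac{(z-E)^3}{3m_3}+O\big((z-E)^4\big),\qquad z\downarrow E .
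\]
So the transition is of third order at every such edge. For $\mu=\delta_0$ the coefficient is $1/(6\sqrt2)$, as in \cite{DM}.

\section{Conclusions}

We have extended the one-wall result of Dean and Majumdar from a scalar shift to an arbitrary deterministic mean, for $\beta=1,2,4$.

\vskip 0.2cm
\noindent $(i)$ The probability of positivity is given by an explicit formula, up to a factor that is polynomial in $N$ and uniform in $A$. For $\beta=1,2$ the leading term alone gives an upper bound at every $N$.

\vskip 0.2cm
\noindent $(ii)$ The conditional mean of $M$ is $p(A)$, up to $O(\sqrt{\ln2N})$ in operator norm.

\vskip 0.2cm
\noindent $(iii)$ When $A/\sqrt N$ is bounded and has a limiting spectrum, the conditioned density of states solves Eq.~(\ref{pastur}). For $p=0$ this is Pastur's equation \cite{Pastur} for the unconditioned matrix.

\vskip 0.2cm
The proof uses the fact that the symmetries of the positive cone supply one equation for each eigenvalue of $A$. A region bounded by two walls lacks these linear symmetries, and we have not treated it. For a fixed scalar wall, the expansions of \cite{BEMN,BG} remain more precise than Eq.~(\ref{main}). The logarithmic and constant terms for general $A$ are left open.

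\end{document}
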